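# What Calibration Certifies When Deferring to Multiple Experts: Lotteries, Capped Ensembles, and an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that defers to $J$ experts is commonly audited by checking that its confidence in each expert is calibrated. We determine what this audit guarantees about the system's error. Deferring to the most confident expert obeys a sharp square-root law: with ten perfectly calibrated confidences and a self-reported error of 1%, the true error can exceed 30%. The best guarantee belongs to a randomized rule. Our main results give the worst-case factor that deterministic rules lose against it. For rules that query one expert, the factor is exactly $J/2$. For ensembles of at most $k$ experts, $k$ odd, it is $J/(k+1)+O(1)$, and unweighted voting adds $\log_2 k$. If only the *average* size is bounded, by any constant above one, the factor falls to $(2+o(1))\log^* J$, where $\log^*$ is the iterated logarithm. Each rate comes with a matching lower bound.

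## 1 INTRODUCTION

An organization that relies on several experts often assesses them one at a time, and then uses the assessments together to decide who handles each case. Each assessment can be right on average and still be wrong on the cases that its expert receives.

This happens in *learning to defer* (L2D). Verma, Barrejón and Nalisnick (2023) estimate the probability that each expert is correct, and evaluate each estimate by its expected calibration error (ECE). They then either defer to the most confident expert or take a majority vote over a set of experts. Their experiments favor sets whose size changes with the input. We ask about the step between these two contributions: *what accuracy does per-expert calibration guarantee, and how does the guarantee depend on the way experts are ensembled?*

We first find the exact guarantee for the most confident expert, and the best guarantee $R^*$ available to any rule. We then determine the worst-case factor over $R^*$ paid by the best deterministic rule of each kind:

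| Experts queried | Any aggregation | Unweighted majority |
|---|---|---|
| one | $J/2$ | $J/2$ |
| at most $k$ (odd) | $\frac{J}{k+1}+O(1)$ | $\frac{J}{k+1}+\log_2k+O(1)$ |
| $b$ on average (fixed $b>1$) | $(2+o(1))\log^*J$ | $(1+o(1))\log_2J$ |
| any number | $2-O(1/J)$ | $\log_2J+O(1)$ |

So a cap of five experts leaves a factor linear in $J$, while an average of $1.01$ experts leaves an iterated logarithm, which cannot be removed. The first row adapts a theorem of Lovász, and the upper bound of 2 is classical. The other entries are our main contribution.

## 2 LEARNING TO DEFER

**Data.** Let $x$ be a feature vector with known distribution, and let $y\in\{1,\dots,K\}$ be its label, where $K\ge2$. There are $J\ge2$ experts with predictions $m_1,\dots,m_J$. A trained classifier counts as one of them. Write $W_j=\mathbb I[m_j\ne y]$.

**Models.** The confidence $s_j(x)\in[0,1]$ estimates $\mathbb P(m_j=y\mid x)$, and $e_j=1-s_j$ is the reported error. As in a binned reliability diagram, $s_j$ takes finitely many values, called *levels*, each with positive probability. Its calibration error is
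$$\mathrm{ECE}_j=\mathbb E\,\big|\mathbb P(m_j=y\mid s_j)-s_j\big|.$$
An *instance* consists of the law of $x$, the functions $s_j$, and tolerances $\varepsilon_j\ge0$. It is *exact* if all $\varepsilon_j=0$. A *world* is a conditional law of $(y,m_1,\dots,m_J)$ given $x$. It is *admissible* if $\mathrm{ECE}_j\le\varepsilon_j$ for every $j$.

**Rules.** A rule $\pi$ chooses a nonempty set $C(x)$ of experts, queries them simultaneously, and returns one of the answers received. It may use fresh randomness unless we call it deterministic. A *lottery* queries one random expert. A *majority rule* is a deterministic rule that returns a most frequent answer.

**Guarantees.** The *certified error* of a rule, and the best certified error, are
$$R(\pi)=\sup_{\text{admissible worlds}}\mathbb P(\pi\text{ errs}),\qquad R^*=\inf_\pi R(\pi).$$
The *price* $\rho(\mathcal C)$ of a class of rules is the least $\rho$ such that $\inf_{\pi\in\mathcal C}R(\pi)\le\rho R^*$ on every instance with $J$ experts.

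## 3 CONFIDENCE CALIBRATION

### 3.1 The Most Confident Expert

Let $\pi_{\max}$ defer to an expert with the largest $s_j(x)$. This system reports its own error as $c=\mathbb E\min_je_j$. Define
$$B(t)=\tfrac12\Big(t+\sqrt{t^2+4(J-1)t}\Big).$$

**Theorem 3.1.** *On every exact instance,*
$$c\le R^*\le\min_j\mathbb Ee_j\qquad\text{and}\qquad R(\pi_{\max})\le B(c).$$
*For each $t\in(0,1/J]$ there is a sequence of exact instances, with no ties for the largest confidence, along which $c$, $R^*$ and $\min_j\mathbb Ee_j$ all tend to $t$ and $R(\pi_{\max})\to B(t)$.*

The proof is in Appendix A.1. For $J=10$ we have $B(0.01)\approx0.305$ and $B(0.1)=1$. Thus a system with zero ECE can report 90% accuracy, have an expert who is 90% accurate, and be almost always wrong.

### 3.2 The Optimal Rule

For a nonnegative function $f$ on the levels of $s_j$, put
$$H_j(f)=\mathbb E[f(s_j)e_j]+\varepsilon_j\max f.$$
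Every admissible world satisfies
$$\mathbb E[f(s_j)W_j]\le H_j(f).\tag{1}$$

**Proposition 3.2.** *On every instance,*
$$R^*=\min_{f_1,\dots,f_J\ge0}\ \sum_jH_j(f_j)+\mathbb E\Big(1-\sum_jf_j(s_j)\Big)_+.\tag{2}$$
*Given a minimizer, $R^*$ is attained by the lottery that picks $j$ with probability proportional to $f_j(s_j(x))$, and picks arbitrarily when these all vanish.*

This is linear programming duality (Appendix A.2). From now on we fix a minimizer and write
$$a_j(x)=f_j(s_j(x)),\qquad A(x)=\sum_ja_j(x).$$
Our ensembles select experts by these weights, which need not be ordered like the confidences.

## 4 ENSEMBLING EXPERTS

A lottery can send the same case to different experts on different days. The rules of Verma et al. (2023) are deterministic, and we now study the cost of that restriction. Let $\mathcal D_k$ be the deterministic rules with $|C(x)|\le k$ for all $x$. Let $\overline{\mathcal D}_b$ be those with $\mathbb E|C(x)|\le b$. Let $\mathcal M_k$ and $\overline{\mathcal M}_b$ be the majority rules in these classes.

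### 4.1 Ensembles of Capped Size

**Theorem 4.1.** *We have $\rho(\mathcal D_1)=J/2$ and $2-2/J\le\rho(\mathcal D_J)\le2$. For every odd $k\le J+1$,*
$$\frac J{k+1}\le\rho(\mathcal D_k)\le\frac J{k+1}+2,$$
$$\frac J{k+1}+\log_2k-6\le\rho(\mathcal M_k)\le\frac J{k+1}+\lceil\log_2k\rceil.$$

The cap costs $J/(k+1)$, discarding the weights costs $\log_2k$, and the two costs add. Taking the odd $k\in\{J,J+1\}$ shows that no way of choosing a set gives an unweighted vote a price below $\log_2J-6$. The proof is in Appendices A.4 and A.7.

### 4.2 Ensembles of Dynamic Size

Let $\log^*t$ be the number of times $\ln$ must be applied to $t$ to reach a value at most 1.

**Theorem 4.2.** *For every fixed $b>1$, as $J\to\infty$,*
$$\rho(\overline{\mathcal D}_b)=(2+o(1))\log^*J,\qquad\rho(\overline{\mathcal M}_b)=(1+o(1))\log_2J.$$

The rule tries to assemble a committee with $k_0=1$ votes, then with $k_1$ votes, and so on. Stage $i$ fails on a fraction of inputs exponentially small in $k_i$, so the next committee can be exponentially larger without exceeding the budget. About $\log^*J$ stages are needed, and with weighted votes each adds about 2 to the price. The stages depend only on $x$, so the experts are still queried in one round. The lower bound shows that every deterministic rule must pay for all these scales. The proof is in Appendices A.5 and A.8.

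The lower bounds in both theorems use exact instances. In the worlds they construct, all answers are functions of $x$, so the experts are conditionally independent. The features also contain an independent uniform coordinate, so a rule cannot escape the bounds by hashing $x$.

## 5 RELATED WORK

**Calibration in L2D.** The per-expert audit and the comparison of fixed and dynamic ensembles come from Verma et al. (2023). Nalisnick et al. (2026) study how finely a rejector must be calibrated in a team of one human and one model.

**Decisions from Partial Calibration.** Kiyani et al. (2025) use duality to find minimax decisions under linear calibration constraints. They show that trusting the forecast is optimal under decision calibration (Zhao et al., 2021), which per-expert calibration does not imply. Guo, Li and Mu (2026) study max–min aggregation of individually calibrated forecasts of a common outcome. Balsubramani and Freund (2015) solve a related game given error bounds and unlabeled predictions. Proposition 3.2 follows this approach and serves as our benchmark. To our knowledge, earlier work does not determine the price of a query budget.

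**Coherent Opinions.** If all experts are right or wrong together, with error $R$, the maximal inequality of Dubins and Pitman (1980) gives $c\ge R^2/(J-1-(J-2)R)$; see Burdzy and Pitman (2019, Proposition 2.4). Theorem 3.1 is the counterpart for $J$ different events, where the sharp denominator is $J-1+R$.

**Rounding and Voting.** A weighted majority is well known to err at most twice as often as the corresponding lottery (Langford and Shawe-Taylor, 2002; see also Bax, 2021). Lovász (1975) proved that the vertex cover number of a $J$-partite hypergraph is at most $J/2$ times its fractional value. Aharoni, Holzman and Krivelevich (1996) showed that this is tight. Our case $k=1$, including the use of random thresholds with a constant sum, adapts these results. Rounding independently and repairing the failures is also standard (see Chekuri and Quanrud, 2018). Our dynamic rule iterates that idea.

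## 6 A WORKED EXAMPLE

The prices above are worst cases over all error levels. For rules that query one expert, we can also find the exact worst case at a fixed error level.

**Setup.** Let $x$ be a random set $S$ of specialists, which contains each expert independently with probability $p=J^{-1/2}$. Set $s_j=1-r$ for $j\in S$ and $s_j=0$ otherwise, with zero tolerances.

**Proposition 6.1.** *On any instance with $0<R^*\le1/e$, some $\pi\in\mathcal D_1$ has $R(\pi)\le R^*(1+\ln(1/R^*))$. In the example, for fixed $r\in(0,1/e]$ and $J\to\infty$,*
$$R^*\to r,\qquad\inf_{\pi\in\mathcal D_1}R(\pi)\to r\big(1+\ln(1/r)\big),$$
*and a majority vote of the specialists has certified error at most $2r+o(1)$.*

The proof is in Appendix A.9. At $r=1\%$, the lottery certifies 1%, the vote 2%, and the best deterministic choice of one expert 5.6%. The proposition also shows that a factor linear in $J$ can arise only when $R^*$ is exponentially small in $J$.

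## 7 CONCLUSIONS

Per-expert calibration gives only a square-root guarantee for deferring to the most confident expert. Better rules can be computed from the same audit and the distribution of the confidences. Among deterministic rules, letting the ensemble size vary reduces the worst-case price from linear in $J$ to an iterated logarithm.

These results concern what the audit alone implies. Labeled data on the assembled system can certify more. We have also treated the distribution of the confidences as known, and we leave open how much unlabeled data is needed to attain these prices.

## A Proofs and Derivations

The *budget* of level $v$ of expert $j$ is $(1-v)\mathbb P(s_j=v)$. Then $\mathrm{ECE}_j$ is the sum, over levels, of the absolute difference between $\mathbb P(W_j=1,s_j=v)$ and the budget. To *pad* a world is to add errors at every level that is under budget, until the budget is met.

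### A.1 Proof of Theorem 3.1

Always deferring to $j$ gives $R^*\le\mathbb Ee_j$. Now take $W_j=\mathbb I[U<e_j(x)]$ for one independent uniform $U$. This world is admissible, and all experts are wrong with probability $c$. Hence $R^*\ge c$.

**Upper bound.** Fix an admissible world in which $\pi_{\max}$ has error $R>0$. Let $v=R/(R+J-1)$ and $\theta=2v-v^2$. Put $\phi(u)=(\theta-u)/(1-u)$ for $u<\theta$, and $\phi(u)=0$ otherwise. Then $0\le\phi\le1$. Also $u\phi(u)\le v^2$, because
$$v^2(1-u)-u(\theta-u)=(u-v)^2.$$
Therefore $\phi(e_j)(W_j-e_j)\ge-v^2$ for every $j$. Checking $W_j=0$ and $W_j=1$ also gives $\phi(e_j)(W_j-e_j)\ge\theta W_j-e_j$.

Use the second inequality for the selected expert and the first for the others, and sum. By calibration, $\sum_j\phi(e_j)(W_j-e_j)$ has mean zero. So
$$c\ge\theta R-(J-1)v^2=\frac{R^2}{R+J-1},$$
which is equivalent to $R\le B(c)$.

**Sharpness.** Let $r=B(t)\le1$ and $v=r/(r+J-1)$, so that $rv=t$. Take regions $X_0,X_1,\dots,X_J$ with probabilities $1-r,\ rv,\ v,\dots,v$. The input consists of a region and an independent uniform index $i\in\{1,\dots,N\}$, where $N\ge2$. Fix numbers $v\le v_1<\dots<v_{N+1}\le v+1/N$.

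- On $X_j\times\{i\}$ with $j\ge1$, expert $j$ reports error $v_i$ and the others report $v_{i+1}$.
- On $X_0\times\{i\}$, expert 1 reports error 0 and the others report $v_i$.

For $2\le i\le N$, we have $\mathbb P(e_1=v_i)=r/N$, and $\mathbb P(e_j=v_i)=1/N$ for $j\ge2$. In both cases the budget is at least $\mathbb P(X_j\times\{i\})$. Make expert $j$ wrong on these sets, and pad. This gives $R(\pi_{\max})\ge r(1-1/N)$, while $\mathbb Ee_1\le r(v+1/N)$. Letting $N\to\infty$ and using the inequalities already proved gives all the stated limits. ∎

### A.2 Proof of Proposition 3.2

Given $x$ and all the answers, the lottery errs with probability at most $\sum_ja_jW_j+(1-A)_+$. By (1), its certified error is at most the right side of (2).

For the converse, let $\mathbf v$ range over the values of $(s_1,\dots,s_J)$. Maximize $\sum_{\mathbf v}w_{\mathbf v}$ over $w,d\ge0$, subject to
$$w_{\mathbf v}\le\mathbb P(s=\mathbf v),\qquad\sum_{\mathbf v:\,v_j=v}w_{\mathbf v}\le(1-v)\mathbb P(s_j=v)+d_{j,v},\qquad\sum_vd_{j,v}\le\varepsilon_j.$$
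The dual has nonnegative variables $z_{\mathbf v}$, $f_j(v)$ and $t_j$, with constraints $z_{\mathbf v}+\sum_jf_j(v_j)\ge1$ and $t_j\ge f_j(v)$. Its value is the right side of (2).

Given an optimal $w$, make all experts wrong on an event of probability $w_{\mathbf v}$ inside each $\{s=\mathbf v\}$. Make them right elsewhere, and then pad. This world is admissible, and every rule errs with probability at least $\sum w_{\mathbf v}$. ∎

### A.3 Two Tools for Upper Bounds

**Lemma A.1.** *Give $n\ge1$ experts nonnegative weights with total $G$. Their weighted plurality vote errs only if the wrong experts weigh at least $G/2$. There is also a subset, determined by the weights, whose unweighted majority errs only if the wrong experts weigh at least $G/\lceil\log_2(n+1)\rceil$.*

*Proof.* The first claim is immediate. For the second, rank the experts by decreasing weight. Put $n_0=n$ and $n_{i+1}=\lfloor n_i/2\rfloor$. The ranks split into $\lceil\log_2(n+1)\rceil$ blocks $(n_{i+1},n_i]$. Choose the heaviest block and query the top $n_i$ experts. An error requires at least $n_i-n_{i+1}$ of them to be wrong, and these weigh at least as much as the block. ∎

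**Lemma A.2.** *Suppose a random seed determines a deterministic rule $\pi$, nondecreasing functions $\phi_j\ge0$, and a function $z\ge0$, such that always*
$$\mathbb I[\pi\text{ errs}]\le\sum_j\phi_j(a_j(x))W_j+z(x).\tag{3}$$
*If $\mathbb E_{\rm seed}\,\phi_j(a)\le\rho a$ for all $a\ge0$, then $\mathbb E_{\rm seed}R(\pi)\le\rho\sum_jH_j(f_j)+\mathbb Ez$. If also $\mathbb E_{\rm seed}\,z(x)\le\rho(1-A(x))_+$ for all $x$, this bound is at most $\rho R^*$.*

*Proof.* For each seed, (1) gives $R(\pi)\le\sum_jH_j(\phi_j\circ f_j)+\mathbb E_xz$. Since $\max(\phi_j\circ f_j)=\phi_j(\max f_j)$, we have $\mathbb E_{\rm seed}H_j(\phi_j\circ f_j)\le\rho H_j(f_j)$. The last claim follows from (2). ∎

The supremum over worlds in this lemma is taken after the seed is fixed.

### A.4 Proof of Theorem 4.1: Upper Bounds

Applying Lemma A.1 to the lottery's probabilities gives $\rho(\mathcal D_J)\le2$.

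Write $k=2\ell-1$. Set $D=0$ if $k=1$. For $k\ge3$, set $D=2$ for $\mathcal D_k$ and $D=\lceil\log_2k\rceil$ for $\mathcal M_k$. Let $\rho=J/(2\ell)+D$ and $\tau=1/(\ell\rho)$.

There exist $J$ uniform variables on $[0,1]$ whose sum is always $J/2$. For a uniform $U$, use pairs $(U,1-U)$. If $J$ is odd, also use one triple, equal to $(U,U+\frac12,1-2U)$ when $U<\frac12$ and to $(U,U-\frac12,2-2U)$ otherwise. Scaling by $\tau$ gives thresholds $T_j$, each uniform on $[0,\tau]$, with $\sum_jT_j=1-D/\rho$. Define
$$\phi_j(a)=\rho\max(a,\tau)\,\mathbb I[a>T_j].$$
Then $\mathbb E\phi_j(a)=\rho a$. Call $j$ *active* at $x$ if $a_j(x)>T_j$.

**At least $k$ active experts.** Take the majority of the first $k$. An error requires $\ell$ of them to be wrong, and each has $\phi_j\ge\rho\tau=1/\ell$. So (3) holds with $z=0$.

**Fewer than $k$ active experts, $k\ge3$.** The weights $\phi_j(a_j)$ have total
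$$G\ge\rho\Big(A-\sum_jT_j\Big)=D-\rho(1-A).$$
Apply Lemma A.1 to the active experts, or query expert 1 if there are none. An error requires wrong weight at least $G/D$. So (3) holds with $z=(1-G/D)_+\le\rho(1-A)_+$.

**No active expert, $k=1$.** Query expert 1 and set $z=1$. Here $0\le T_1-a_1\le\sum_j(T_j-a_j)=1-A$. This case therefore has probability at most $(1-A)_+/\tau=\rho(1-A)_+$.

By Lemma A.2, some seed gives $R(\pi)\le\rho R^*$. ∎

### A.5 Proof of Theorem 4.2: Upper Bounds

Let $D(n)=2$ for $\overline{\mathcal D}_b$, and $D(n)=\lceil\log_2(n+1)\rceil$ for $\overline{\mathcal M}_b$. Fix $\eta\in(0,1/4]$ and put $\beta=\eta(b-1)/4$.

**Parameters.** Choose an integer $k_1$ with
$$e^{\eta^2k_1/8}\ge8/\eta^2,\qquad2\sum_{n\ge k_1}e^{-\eta^2n/4}\le\beta/2.$$
For large $J$, the integer $k^*=\lceil4\eta^{-2}\ln J\rceil$ lies in $[k_1,J]$. Define
$$k_{i+1}=\min\{\lceil e^{\eta^2k_i/4}\rceil,\ k^*\}$$
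until $k_L=k^*$. Before the cap is reached, $t_i=\eta^2k_i/8$ satisfies $t_{i+1}\ge e^{t_i}$, and $t_1\ge1$. Hence the $k_i$ increase strictly and $L\le\log^*J+1$.

Set $k_0=1$ and $k_{L+1}=J$. Choose $\lambda_0$ with $k_1e^{-(1-\eta)\lambda_0}\le\beta/2$ and $\lambda_0\ge1$. Put $\lambda_i=k_i/(1-\eta)^2$ for $1\le i\le L$.

**The rule.** The seed consists of independent unit-rate Poisson processes $N_1,\dots,N_J$. At input $x$ and stage $i\in\{0,\dots,L\}$, expert $j$ holds $N_j(\lambda_ia_j(x))$ tokens. The stage *succeeds* if there are at least $k_i$ tokens in total.

1. If $A(x)<1-\eta$, query expert 1.
2. Otherwise, take the first successful stage $i$ and its first $k_i$ tokens. Apply Lemma A.1 to their owners, weighted by the number of these tokens that they hold.
3. If no stage succeeds, apply Lemma A.1 to all experts, with weights $a_j(x)$.

**Size.** Suppose $A(x)\ge1-\eta$. Stage 0 fails with probability at most $e^{-(1-\eta)\lambda_0}$. At stage $i\ge1$, the number of tokens is Poisson with mean $\mu\ge k_i/(1-\eta)$. By the Chernoff bound, the stage fails with probability at most $e^{-\eta^2\mu/2}\le e^{-\eta^2k_i/2}$. Since $k_{i+1}\le2e^{\eta^2k_i/4}$ for $1\le i\le L$,
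$$\mathbb E_{\rm seed}|C(x)|-1\le\sum_{i=0}^Lk_{i+1}\,\mathbb P(\text{stage }i\text{ fails})\le\beta.$$
At all other inputs, $|C(x)|=1$.

**Error.** Inequality (3) holds with
$$\phi_j(a)=\sum_{i=0}^L\frac{D(k_i)}{k_i}N_j(\lambda_ia)+\frac{D(J)\,a}{1-\eta},\qquad z=\mathbb I[A<1-\eta]\le\frac{(1-A)_+}\eta.$$
By Lemma A.2, $\mathbb E_{\rm seed}R(\pi)\le\rho_0R^*$, where
$$\rho_0=\frac1\eta+2\lambda_0+\frac{L\,D(k^*)+D(J)}{(1-\eta)^2}.$$

**Fixing the seed.** By Markov's inequality, $R(\pi)>(1+\eta)\rho_0R^*$ has probability at most $1/(1+\eta)$. Likewise, $\mathbb E_x|C(x)|>b$ has probability at most $\beta/(b-1)=\eta/4$. These probabilities sum to less than one, so the price is at most $(1+\eta)\rho_0$.

For weighted votes, $L\,D(k^*)+D(J)\le2\log^*J+4$. For majorities, this quantity is $\log_2J+O(\log^*J\cdot\log\log J)$. Let $J\to\infty$ and then $\eta\to0$. ∎

### A.6 A Reduction for Lower Bounds

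A set $T$ *fools* a deterministic rule at $x$ if the rule errs for some $(y,m_1,\dots,m_J)$ whose set of wrong experts is $T$. Fooling sets are nonempty. We will use the following fact.

**Splitting.** *If $C(x)$ is split into two parts, possibly empty, then one of them is a fooling set.* Let the parts answer 1 and 2. Let $y$ be whichever of these labels the rule does not return, and let the unqueried experts answer $y$.

**Lemma A.3.** *Let $\rho$ be the price of one of the four classes in Section 4. Let $\mathcal A\subset[0,\infty)$ be finite and contain 0, and give each $\alpha\in\mathcal A\setminus\{0\}$ a weight $\nu(\alpha)\ge0$. Let $Q$ be a distribution on $\{a\in\mathcal A^J:\sum_ja_j\ge1\}$ under which each coordinate takes every value in $\mathcal A$.*

*Then there are a rule in the class, with input $a\sim Q$, and functions $g_j:\mathcal A\to[0,1]$ with $g_j(0)=0$, such that*
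$$\sum_j\sum_{\alpha>0}\nu(\alpha)g_j(\alpha)\le\rho J\sum_{\alpha>0}\nu(\alpha)\,\alpha,\tag{4}$$
$$\sum_{j\in T}g_j(a_j)\ge1\quad\text{whenever }a\in\operatorname{supp}Q\text{ and }T\text{ fools the rule at }a.\tag{5}$$

*Proof.* The price is finite, since each class contains $\mathcal D_1$. A *behavior* is a queried set together with a map from its answers to an output. Let $N$ be the number of behaviors, and let $q$ be the smallest positive mass of $Q$. Fix an integer $M\ge2$.

*The instance.* Let $x=(a,\xi)$, where $a\sim Q$ and $\xi$ is an independent uniform variable. Choose $\nu_j(0)>M$, and $\nu_j(\alpha)\in(\nu(\alpha),\nu(\alpha)+1/M)$ for $\alpha>0$. Make these choices so that, for each $j$, the ratios $\nu_j(\alpha)/Q(a_j=\alpha)$ are distinct. Choose $\delta>0$ with
$$\sigma:=\delta\sum_{j,\alpha}\nu_j(\alpha)\le\frac q{2MN}.$$
On $\{a_j=\alpha\}$, set $e_j=\delta\nu_j(\alpha)/Q(a_j=\alpha)$. Take zero tolerances. The levels of expert $j$ now correspond to the values $\alpha$, with budgets $\delta\nu_j(\alpha)$.

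Using the value $\alpha$ for $f_j$ in (2) gives $R^*\le\delta V_M$, where $V_M=\sum_{j,\alpha}\nu_j(\alpha)\alpha>0$. So some rule $\pi$ in the class has $R(\pi)\le(\rho+1/M)\delta V_M$.

*Removing $\xi$.* Call a behavior *frequent* at $a$ if $\pi$ uses it with conditional probability at least $1/(MN)$. Frequent behaviors have total conditional probability at least $1-1/M$. Let $\pi_M$ use, at each $a$, a frequent behavior with the fewest queries. It inherits any cap and any majority constraint. Its average size is at most $1/(1-1/M)$ times that of $\pi$.

*The world.* Let $(a,T)$ range over the pairs in which $T$ fools $\pi_M$ at $a$. Maximize $\sum w_{a,T}$ over $w\ge0$, subject to
$$\sum_{(a,T):\ j\in T,\ a_j=\alpha}w_{a,T}\le\delta\nu_j(\alpha)\qquad\text{for all }j,\alpha.$$
A feasible $w$ has total at most $\sigma$. For each $a$, the inputs $(a,\xi)$ on which $\pi$ behaves like $\pi_M$ have probability at least $2\sigma$. Inside them, choose disjoint sets of probabilities $w_{a,T}$, and assign answers that fool $\pi$ with wrong set $T$.

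Every level has probability at least $\sigma$ outside these sets, so we can meet all budgets exactly by padding there. Hence $R(\pi)$ is at least the value of this program. By duality, there are $g_j\ge0$ that satisfy (5) for $\pi_M$, with
$$\sum_{j,\alpha}\nu_j(\alpha)g_j(\alpha)\le(\rho+1/M)V_M.$$
Truncating $g_j$ at 1 preserves both properties.

*The limit.* There are finitely many possible $\pi_M$. Let $M\to\infty$ along a subsequence on which $\pi_M$ is constant and the $g_j$ converge. This constant rule belongs to the class. Since $V_M\to J\sum_{\alpha>0}\nu(\alpha)\alpha$ and $\nu_j(0)>M$, the limits satisfy $g_j(0)=0$, (4) and (5). ∎

### A.7 Proof of Theorem 4.1: Lower Bounds

**No cap.** The bound $2-2/J$ is trivial for $J=2$. For $J\ge3$, take $\mathcal A=\{0,\frac12\}$ and $\nu(\frac12)=1$, and let $Q$ put the value $\frac12$ on a uniformly random pair. Split the queried set so that the members of the pair are not in the same part. By (5), one of them has $g_j(\frac12)=1$. Thus all experts but at most one have $g_j(\frac12)=1$, and (4) gives $J-1\le\rho J/2$.

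**A general inequality.** Now let $\rho$ be the price of $\mathcal D_k$ or $\mathcal M_k$, with $k=2\ell-1$. Call $u\in(0,\infty)^J$ *cheap* if every rule in the class has, at every input, a fooling set $T$ with $\sum_{j\in T}u_j\le1$.

Let $\Phi\ge0$ be continuous and nonincreasing on $[0,\infty)$, with bounded support. For $\theta>0$, take a grid $\mathcal A=\{0,\theta,2\theta,\dots\}$ that ends beyond both 1 and this support. Set $\nu(\alpha)=\Phi(\alpha-\theta)-\Phi(\alpha)$. Apply Lemma A.3 with $Q$ uniform on all vectors whose sum is at least 1. For $u>0$, define the nondecreasing function
$$h_j(u)=\max\{\alpha\in\mathcal A:g_j(\alpha)<u\}.$$
Then
$$\sum_jh_j(u_j)<1\qquad\text{for every cheap }u,\tag{6}$$
since otherwise the input $a_j=h_j(u_j)$ would violate (5).

Every $\alpha>h_j(u)$ has $g_j(\alpha)\ge u$, and these $\alpha$ have total weight $\Phi(h_j(u))$. Also $\sum\nu(\alpha)\alpha=\theta\sum_{h\in\mathcal A}\Phi(h)$. Integrating over $u$ and using (4) gives
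$$\frac1J\sum_j\int_0^\infty\Phi(h_j(u))\,du\le\rho\Big(\int_0^\infty\Phi+\theta\,\Phi(0)\Big).\tag{7}$$

**Any aggregation.** The constant vector $1/\ell$ is cheap, because the queried set splits into two parts of size at most $\ell$. Take $\Phi(h)=(2/J-h)_+$. By (6), the left side of (7) is at least
$$\frac1{J\ell}\sum_j\Big(\frac2J-h_j(1/\ell)\Big)\ge\frac1{J\ell}.$$
Since $\int\Phi=2/J^2$, letting $\theta\to0$ gives $\rho\ge J/(2\ell)=J/(k+1)$.

**Majority: a cheap vector.** For $\ell\le3$, the claimed bound follows from the previous one. Assume $\ell\ge4$. Define the nonincreasing function
$$\psi(t)=\begin{cases}1/(t\ln2),&t<\ell,\\ 1/\ell,&t\ge\ell,\end{cases}\qquad\text{and put}\quad u_i=\int_{i+1}^{i+2}\psi.$$
Then $u_i=1/\ell$ for $i\ge\ell-1$. For $i\le\ell-3$,
$$u_i-u_{i+1}=-\log_2\Big(1-\frac1{(i+2)^2}\Big)\ge\frac1{(i+2)^2\ln2}.\tag{8}$$

We claim that every permutation of $(u_1,\dots,u_J)$ is cheap. A majority of $n\le k$ experts is fooled when its $\lfloor n/2\rfloor+1$ cheapest members give the same wrong answer. These members cost at most $\sum_{i=\lceil n/2\rceil}^nu_i$. If $n=k$, this sum is 1. Otherwise $m=\lceil n/2\rceil+1\le\ell$, and the sum is at most $\int_m^{2m}\psi$.

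This integral equals 1 when $2m\le\ell$. For $m\in[\ell/2,\ell]$ it equals $\log_2(\ell/m)+2m/\ell-1$, which is convex in $m$ and equals 1 at both endpoints. The claim follows.

Write $\bar h=\frac1J\sum_jh_j$. Averaging (6) over permutations and dropping some nonnegative terms gives
$$\sum_{i=1}^{\ell-3}\bar h(u_i)+(J-\ell)\,\bar h(1/\ell)\le1.\tag{9}$$

**Majority: the choice of $\Phi$.** Put
$$\Lambda=\frac{J-\ell}{2\ell}+\log_2\frac\ell3,\qquad\gamma=\frac1\Lambda.$$
Take $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1(h)=\max_{3\le t\le\ell}\big(2\gamma t-t^2h\ln2\big)_+,\qquad\Phi_2(h)=(J-\ell)(\gamma-\ell h)_+.$$
Between $\gamma/(\ell\ln2)$ and $\gamma/(3\ln2)$, we have $\Phi_1(h)=\gamma^2/(h\ln2)$. The linear pieces on the two sides have areas $3\gamma^2/(2\ln2)$ and $\gamma^2/(2\ln2)$. Also $\int\Phi_2=\gamma^2(J-\ell)/(2\ell)$. Hence
$$\int\Phi=\gamma^2\Big(\Lambda+\frac2{\ln2}\Big).$$

On the left of (7), keep $\Phi_1$ on the intervals $(u_{i+1},u_i]$ for $i\le\ell-3$, and keep $\Phi_2$ on $(0,1/\ell]$. These intervals are disjoint. Use (8), take $t=i+2$ in $\Phi_1$, and then use (9). The left side is at least
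$$\sum_{i=1}^{\ell-3}\Big(\frac{2\gamma}{(i+2)\ln2}-\bar h(u_i)\Big)+(J-\ell)\Big(\frac\gamma\ell-\bar h(1/\ell)\Big)\ge2\gamma\Lambda-1=1.$$
Letting $\theta\to0$,
$$\rho\ge\frac{\Lambda^2}{\Lambda+2/\ln2}\ge\Lambda-\frac2{\ln2}=\frac J{k+1}+\log_2(k+1)-\Big(\frac12+\log_26+\frac2{\ln2}\Big).$$
The last bracket is less than 6. ∎

### A.8 Proof of Theorem 4.2: Lower Bounds

The majority bound follows from Theorem 4.1 with the odd $k\in\{J,J+1\}$.

Let $\rho=\rho(\overline{\mathcal D}_b)$, $n=\lfloor J/2\rfloor$ and $p=n/J\in[\frac13,\frac12]$. Apply Lemma A.3 with $\mathcal A=\{0,1/n\}$ and $\nu(1/n)=1$, where $Q$ puts the value $1/n$ on a uniformly random $n$-set $S$. Write $g_j=g_j(1/n)$ and $g(T)=\sum_{j\in T}g_j$. We obtain a rule with $\mathbb E|C(S)|\le b$ such that
$$p\sum_jg_j\le\rho,\qquad g(T\cap S)\ge1\ \text{ for every fooling set }T\text{ at }S.\tag{10}$$

Suppose that $g_j\le u$ for all $j\in S$. Give experts outside $S$ weight zero, and split $C(S)$ greedily into two parts whose weights differ by at most $u$. One part is a fooling set, so
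$$g(C(S)\cap S)\ge2-u.\tag{11}$$

Fix $\eta\in(0,1/4]$. Define scales and disjoint bands of experts by
$$t_0=\frac1\eta,\qquad t_{i+1}=\frac{4b}{\eta^2}\,64^{\rho t_i},\qquad B_i=\Big\{j:\frac1{t_{i+1}}<g_j\le\frac1{t_i}\Big\}.$$

**Each band is expensive.** We claim that $p\,g(B_i)\ge2-5\eta$ whenever $3\rho t_i\le\eta J$. Suppose not.

By (10), the number $h$ of experts with $g_j>1/t_i$ is at most $3\rho t_i\le\eta J$. Let $E$ be the event that $S$ contains none of them. Then
$$\mathbb P(E)=\prod_{m=0}^{h-1}\frac{J-n-m}{J-m}\ge4^{-h}\ge64^{-\rho t_i}.$$
Given $E$, each remaining expert belongs to $S$ with probability $n/(J-h)\le p/(1-\eta)$. Therefore
$$\mathbb E[g(S\cap B_i)\mid E]\le\frac{2-5\eta}{1-\eta}\le2-3\eta.$$
By Markov's inequality, $g(S\cap B_i)\le2-2\eta$ with conditional probability at least $\eta/2$.

On $E$, inequality (11) gives $g(C(S)\cap S)\ge2-\eta$. So when both events occur, the queried experts with $g_j\le1/t_{i+1}$ carry weight at least $\eta$. There must be at least $\eta t_{i+1}$ of them. Hence
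$$\mathbb E|C(S)|\ge64^{-\rho t_i}\cdot\frac\eta2\cdot\eta\,t_{i+1}=2b,$$
a contradiction.

**There are many bands.** Let $\Gamma=3\rho/\eta+2\ln(4b/\eta^2)$. Using $\ln\Gamma\le\Gamma/2$, $\eta\le1/4$ and $t_i\ge1$, we get $\Gamma t_{i+1}\le e^{\Gamma t_i}$. It follows that
$$\log^*(\Gamma t_i)\le i+\log^*(\Gamma/\eta).$$
Every $i<\log^*J-\log^*(\Gamma/\eta)$ therefore has $\Gamma t_i<J$, and so $3\rho t_i\le\eta J$. Summing the claim over these bands and using (10),
$$\rho\ge(2-5\eta)\big(\log^*J-\log^*(\Gamma/\eta)\big).$$
By Appendix A.5, $\rho=O(\log^*J)$, so $\log^*(\Gamma/\eta)=o(\log^*J)$. Let $J\to\infty$ and then $\eta\to0$. ∎

### A.9 Proof of Proposition 6.1

**Upper bound.** Let $\lambda=\ln(1/R^*)\ge1$, and draw independent exponential thresholds $T_j$ with rate $\lambda$. Query the first expert with $a_j>T_j$, or expert 1 if there is none. Then (3) holds with $\phi_j(a)=\mathbb I[a>T_j]$ and with $z$ the indicator that there is none. We have $\mathbb E\phi_j(a)\le\lambda a$. By convexity,
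$$\mathbb E_{\rm seed}\,z=e^{-\lambda A}\le e^{-\lambda}+(1-A)_+.$$
Lemma A.2 gives a rule with $R(\pi)\le\lambda R^*+e^{-\lambda}$, as claimed.

**The lottery and the vote.** In the example, $R^*\ge c\ge r$. Give weight $1/(pJ)$ to each specialist and zero to the others, and let $z=(1-|S|/(pJ))_+$. Since $pJ\to\infty$, we have $\mathbb Ez\to0$. So (2) gives $R^*\le r+o(1)$.

Let the vote query expert 1 when $S$ is empty. Its error indicator is at most $\frac2{pJ}\sum_{j\in S}W_j+z$. By (1), its certified error is at most $2r+o(1)$.

**One expert.** Fix $\pi\in\mathcal D_1$. Let $X_j$ be the event that $j\in S$ and $\pi$ queries $j$. Non-specialists are always wrong, and expert $j$ has budget $pr$ as a specialist. Make $j$ wrong on a part of $X_j$ with probability $\min\{\mathbb P(X_j),pr\}$, and pad.

Suppose that $h$ experts have $\mathbb P(X_j)>pr$. They contribute error $hpr$. The rule also errs whenever none of them is a specialist. With $\mu=-h\ln(1-p)\le hp/(1-p)$,
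$$R(\pi)\ge hpr+(1-p)^h\ge(1-p)(\mu r+e^{-\mu})\ge(1-p)\,r\big(1+\ln(1/r)\big).$$
Conversely, the upper-bound construction with $\lambda=\ln(1/r)$ gives certified error at most $\lambda R^*+r$, which tends to $r(1+\ln(1/r))$. ∎
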